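# Evaluating One Policy Is Enough: Distributionally-Robust Policy Learning under Arbitrary Ambiguity Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for distributionally robust policy learning have been proved one family of ambiguity sets at a time. We give a theory that covers all of them, on arbitrary context spaces. Policy classes of finite VC dimension can be learned if and only if the robust value of each single policy can be estimated. For every ambiguity set defined by a jointly convex discrepancy, the two problems also have the same minimax exponent. It is the exponent of the *Jensen gap*, the bias of the empirical robust value of one fixed policy. If this gap decays at rate $\psi$, a bagged pessimistic learner has regret $O(\psi(n/d)\log^2 n)$ over any class of dimension $d$, plus a reward-estimation term along the comparator policy. The converse rests on a general fact: the plug-in estimator attains the minimax exponent for every bounded convex functional of a distribution. Without convexity, the learning exponent is at least half the evaluation exponent, and we show that this loss can occur.

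## 1 Introduction

A policy learned from logged bandit data is often deployed on a population that differs from the logged one. Distributionally robust optimization (DRO) responds by maximizing the worst-case value over an ambiguity set. Its factored version uses one set for the context distribution and another for the reward laws (Mu et al., 2022; Shen et al., 2024). The sets in use include divergence balls, transport balls, kernel balls and their combinations. Each choice has needed its own statistical analysis.

Luong et al. (2026) analyze pessimistic learning when both sets are optimal-transport (OT) balls. Their proof treats one payoff and many policies very differently. The worst-case mean of one fixed payoff is estimated at rate $n^{-1/2}$, whatever the cost, radius or support. To compare policies, however, they estimate the whole context distribution in total variation. This confines their result to finite contexts, and they leave the general case open.

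Uniform convergence cannot close this gap. The adversary may move mass to contexts outside the sample, so policies that agree on the sample can have different robust values. Maximizing the empirical robust value can fail even at VC dimension one (Montasser et al., 2019). For a general ambiguity set, there is also no explicit dual formula to analyze.

We therefore ask: *if the robust value of each single policy can be estimated, can a good policy be learned, and at the same rate?* Learning is always possible. The rate is the same, up to a factor $n^{o(1)}$, for every convex ambiguity model, and it can be polynomially slower otherwise.

### 1.1 Problem Setup

Let $\mathcal X$ be a measurable context space and $\mathcal A$ a finite set of at least two actions. Rewards lie in $[0,1]$. We write $Pf=\int f\,dP$, and $\widehat P_k$ for the empirical measure of $k$ independent draws from $P$. Throughout, $n\ge16$, and $C$ is a universal constant that may change between lines. We assume that the functions of the sample used below, including approximate optimizers, are measurable. This is automatic for countable $\mathcal X$, and no bound depends on $|\mathcal X|$.

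**Assumption 1 (Logged data).** The log consists of i.i.d. context–action–reward triples whose context law $P^0\in\Delta(\mathcal X)$ is unknown and unrestricted. One part of the log is used to estimate rewards. The contexts of the other part are $X_1,\dots,X_n$.

**Assumption 2 (Policy class).** The class $\Pi$ of policies $\pi:\mathcal X\to\Delta(\mathcal A)$ has *dimension* $d\ge1$. That is, for every $Q\in\Delta(\mathcal X)$ and $\gamma\in(0,1/2]$, it is covered by at most $\gamma^{-d}$ balls of radius $\gamma$ in the distance $\mathbb E_{x\sim Q}\|\pi_x-\pi'_x\|_{\rm TV}$.

For two actions and deterministic policies, one can take $d$ of the order of the VC dimension (Haussler, 1995). For a finite class with at least two members, one can take $d=\log_2|\Pi|$. A learner must return a mixture of members of $\Pi$. Its output therefore obeys every convex constraint that $\Pi$ obeys, such as a treatment budget.

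### 1.2 Factored DRO Objective

**Definition 1 (Ambiguity model).** An *ambiguity model* assigns a nonempty set $\mathcal U(P)\subseteq\Delta(\mathcal X)$ to every $P\in\Delta(\mathcal X)$. It is *convex* if $\{(P,Q):Q\in\mathcal U(P)\}$ is convex. For $f:\mathcal X\to[0,1]$, let
$$\Phi_P(f)=\inf_{Q\in\mathcal U(P)}Qf .$$

Balls of any jointly convex discrepancy form a convex model. This includes all $\phi$-divergences, OT costs and integral probability metrics. Intersections and compositions of such balls are again convex. For a convex model, $P\mapsto\Phi_P(f)$ is convex.

Let $q(x,a)\in[0,1]$ be the worst-case mean reward under any ambiguity set for the reward law at $(x,a)$. For any table $r$, write $r_\pi(x)=\sum_a\pi_x(a)r(x,a)$. The factored robust value is
$$V(\pi)=\Phi_{P^0}(q_\pi).$$

A *rate* is a nonincreasing function $\psi:(0,\infty)\to(0,\infty)$ such that $\psi(1)\ge1$ and $\sqrt t\,\psi(t)$ is nondecreasing. Examples are $At^{-\alpha}$ with $A\ge1$ and $0\le\alpha\le1/2$. We often use the consequences
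$$\psi(t/c)\le\sqrt c\,\psi(t)\quad(c\ge1),\qquad \psi(t)\ge t^{-1/2}\quad(t\ge1).$$

**Definition 2 (Evaluation and the Jensen gap).** A functional $F:\Delta(\mathcal X)\to[0,1]$ is *estimable at rate $\psi$* if, for each $k$, some estimator based on $k$ draws has mean absolute error at most $\psi(k)$ under every $P$. Its *Jensen gap* is
$$J_F(k)=\sup_P\big\{\mathbb EF(\widehat P_k)-F(P)\big\}.$$
The model $\mathcal U$ is *evaluable at rate $\psi$* if $P\mapsto\Phi_P(f)$ is estimable at rate $\psi$ for each fixed $f:\mathcal X\to[0,1]$. Its Jensen gap $J(k)$ is the supremum of the Jensen gaps of these functionals.

The estimators for different payoffs $f$ may be completely unrelated.

### 1.3 Contributions

**A regret bound for every ambiguity model.** Theorem 1 analyzes one learner, which solves the empirical DRO problem on subsamples and averages the solutions. For convex models with $J\le\psi$, context estimation costs $O(\psi(n/d)\log^2n)$. For arbitrary models evaluable at rate $\psi$, it costs $O(\psi(\sqrt{n/d}/\log^2n))$. The learner uses neither $\psi$ nor $d$.

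**A converse for each convex model.** Theorem 2 shows that no learner improves on the rate of the Jensen gap by more than $n^{o(1)}$, even when choosing between two policies. This holds for the given model, not only for a worst-case one. Corollary 1 states the resulting equivalence of evaluation and learning.

**Near-optimality of plug-in estimation.** Proposition 3 bounds the plug-in bias of any bounded convex functional by the rate of the best estimator, up to $n^{o(1)}$.

**Sharpness.** Theorem 3 shows that the dependence on $n/d$ is optimal for every rate. It also shows that the square root is necessary without convexity: evaluation at rate $n^{-1/2}$ can coexist with regret $n^{-1/4}$ for threshold policies.

### 1.4 Related Work

**Distributionally robust learning.** Shen et al. (2024) and Luong et al. (2026) treat factored transport balls on finite context spaces. We follow the latter in the use of pessimistic rewards. Si et al. (2020), Kallus et al. (2022) and Mandal (2026) treat general policy classes under particular divergences. Zhou and Liu (2023) and Aigner-Horev et al. (2026) study VC classes under $\chi^2$ and Cressie–Read balls. The Wasserstein bounds of Lee and Raginsky (2018) and Le and Malick (2024) require sup-norm entropy, which can be infinite for a VC class. Levy et al. (2020) study the Jensen gap of divergence balls as a mini-batch bias. The dyadic telescoping in our Proposition 1(a) follows their multilevel estimator.

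| Work | Context ambiguity | Setting | Context-estimation term |
|---|---|---|---|
| Shen et al. (2024) | Wasserstein | finite $\mathcal X$ | $\sqrt{\lvert\mathcal X\rvert/n}$ |
| Luong et al. (2026) | OT | finite $\mathcal X$ | $\sum_x\sqrt{P^0(x)/n}$ |
| Montasser (2026); Hanneke and Shaeiri (2026) | pointwise perturbations | VC classification | $\tilde O(\sqrt{d/n})$ |
| Theorem 1(a) | every convex model | dimension $d$ | $\psi(n/d)\log^2n$ |
| Theorem 1(b) | every model | dimension $d$ | $\psi(\sqrt{n/d}/\log^2n)$ |

**Bagging and adversarial robustness.** The closest technique is due to Montasser (2026), who shows that bagging (Breiman, 1996) learns VC classes under pointwise perturbations. Hanneke and Shaeiri (2026) obtain the optimal rates there. We borrow their idea of fixing the worst perturbation of each left-out observation and applying a VC bound to these perturbations. In their model $\Phi_P(f)$ is linear in $P$, so $J=0$ and one left-out point suffices. In general, a large block is needed to see the robust value, and leaving out large blocks loses a polynomial factor. Our proof avoids this loss by coupling all block sizes through repeated resampling.

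**Estimation of functionals.** Proposition 3 uses moment matching (Lepski et al., 1999), in the Poissonized form developed for entropy and support size (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2019). Those works, and Niles-Weed and Rigollet (2022) for Wasserstein distances, show that the best estimators of specific functionals gain at most logarithmic factors over the plug-in. We use only convexity and boundedness.

## 2 Bagged Pessimistic Policy Learning

The analysis has two steps. We first bound the error of the empirical robust value for one payoff. We then transfer this bound to an average of data-dependent policies.

### 2.1 Confidence Bounds for One Policy

Call a rate $\varphi$ a *confidence radius* for $F$ if, for every $P$ and every power of two $k\le n$,
$$\mathbb P\big(|F(\widehat P_k)-F(P)|>\varphi(k)\big)\le n^{-2}.\tag{1}$$
This implies $\mathbb E|F(\widehat P_k)-F(P)|\le2\varphi(k)$.

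**Proposition 1 (Plug-in concentration).** *Let $F:\Delta(\mathcal X)\to[0,1]$, and let $\psi$ be a rate.*

*(a) If $F$ is convex and $J_F(k)\le\psi(k)$ for $k\le n$, then $C(\log n)^{3/2}\psi$ is a confidence radius.*

*(b) If $F$ is estimable at rate $\psi$, then $\varphi(k)=20\,\psi\big(\sqrt k/(24\log n)\big)$ is a confidence radius.*

The proof is in Appendix A.

### 2.2 From One Policy to the Bagged Policy

Let $m$ be the largest power of two not exceeding $n/2$. For an $m$-subset $T\subset[n]$, let $\widehat P_T$ be the empirical measure of $(X_i)_{i\in T}$. Write $\mathbb E_T$ for the average over all such subsets.

**Proposition 2 (Subsample values certify the bagged policy).** *Suppose Assumptions 1 and 2 hold, and $\varphi$ is a confidence radius for $P\mapsto\Phi_P(f)$ for every $f$. Fix a table $r$ with entries in $[0,1]$. Let $\pi_T\in\Pi$ be any function of $\widehat P_T$, and set*
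$$v_T=\Phi_{\widehat P_T}(r_{\pi_T}),\qquad\widehat\pi=\mathbb E_T\pi_T .$$
*Then*
$$\mathbb E\big(\mathbb E_Tv_T-\Phi_{P^0}(r_{\widehat\pi})\big)_+\le C\varphi\Big(\frac n{d\log n}\Big).$$

The proof is in Appendix B. Each $\pi_T$ may overfit badly. The proposition concerns only their average.

### 2.3 The Learner

**Algorithm 1 (Bagged pessimistic DRO).**

1. From the first part of the log, compute a lower confidence table $\underline q$ with entries in $[0,1]$.
2. For each $m$-subset $T$, let $\pi_T$ maximize $\Phi_{\widehat P_T}(\underline q_\pi)$ over $\Pi$ to within $1/n$. Break ties as a function of $\widehat P_T$.
3. Output $\widehat\pi=\mathbb E_T\pi_T$.

The average need not be stored. To act at a context, draw a fresh $T$ and follow $\pi_T$.

## 3 Regret under Arbitrary Ambiguity Models

We condition on the first part of the log and assume $0\le\underline q\le q$. For a comparator $\pi^\star\in\Pi$, define the reward-estimation term
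$$W(\pi^\star)=\sup_{Q\in\mathcal U(P^0)}Q\big[(q-\underline q)_{\pi^\star}\big].$$
It involves only actions that $\pi^\star$ uses, and it vanishes when $q$ is known. For finite contexts and the table of Luong et al. (2026), their bounds give $W(\pi^\star)=O\big(C^\star_{\rm rob}\sqrt{\log(|\mathcal X||\mathcal A|/\delta)/n}\big)$ with probability $1-\delta$, from $n$ triples. Here $C^\star_{\rm rob}$ is their coverage coefficient, computed over $\mathcal U(P^0)$.

**Theorem 1 (Regret).** *Under Assumptions 1 and 2, Algorithm 1 satisfies the following for every $\pi^\star\in\Pi$ and every rate $\psi$.*

*(a) If $\mathcal U$ is convex and $J(k)\le\psi(k)$ for $k\le n$, then*
$$\mathbb E\big(V(\pi^\star)-V(\widehat\pi)\big)_+\le W(\pi^\star)+C\,\psi(n/d)\log^2n .$$

*(b) If $\mathcal U$ is any model evaluable at rate $\psi$, then*
$$\mathbb E\big(V(\pi^\star)-V(\widehat\pi)\big)_+\le W(\pi^\star)+C\,\psi\big(\sqrt{n/d}\,/\log^2n\big).$$

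The proof is in Appendix B.4.

**Remark 1 (Transport balls).** Consider a bounded cost $c\ge0$ that vanishes on the diagonal, and a radius $\epsilon>0$. Whenever OT duality holds (Blanchet and Murthy, 2019), for instance on countable spaces,
$$\Phi_P(f)=\sup_{0\le\eta\le1/\epsilon}\{Ps_\eta-\eta\epsilon\},\qquad s_\eta(x)=\inf_z\{f(z)+\eta c(x,z)\}.$$
The functions $s_\eta$ take values in $[0,1]$ and increase continuously with $\eta$. For such a family, the proof of Proposition 1 in Luong et al. (2026) gives $\mathbb E\sup_\eta|(\widehat P_k-P)s_\eta|\le\sqrt{\pi/(2k)}$. Hence $J(k)\le\sqrt{\pi/(2k)}$, and context estimation costs $O(\sqrt{d/n}\log^2n)$ for every cost and radius.

**Remark 2 (Divergence balls and combined shifts).** Up to logarithms and radius-dependent constants, the Jensen gap is at most $k^{-1/2}$ for CVaR and $\chi^2$ balls (Levy et al., 2020). It is at most $k^{-\min\{1/2,\,1-1/p\}}$ for Cressie–Read balls of order $p>1$ (Duchi and Namkoong, 2021, Theorem 2).

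Now let the adversary first move within a convex model $\mathcal U'$ whose Jensen gap is at most $\psi$, and then within a transport ball. By the minimax theorem, the combined value is $\sup_\eta\{\Phi'_P(s_\eta)-\eta\epsilon\}$. Rounding $\eta$ up to a multiple of $1/(k\epsilon)$ loses at most $1/k$. Proposition 1(a) and a union bound over $k+1$ values give $J(k)\le C(\log n)^{3/2}\psi(k)$ for $k\le n$. Adding an arbitrary transport step thus costs only logarithmic factors.

## 4 Minimax Lower Bounds

The Jensen gap measures the bias of one particular estimator. We now show that no other method has a better exponent. All proofs for this section are in Appendix C. Let
$$L_n=\exp\big(C\sqrt{\log n\,\log\log n}\big)=n^{o(1)}.$$

**Proposition 3 (Plug-in bias of convex functionals).** *If $F:\Delta(\mathcal X)\to[0,1]$ is convex and estimable at rate $\rho$, then $J_F(k)\le L_n\rho(k)$ for all $k\le n$. If $t^\alpha\rho(t)$ is nondecreasing for some $\alpha<1/2$, then $L_n$ may be replaced by $(\log n)^{C_\alpha}$.*

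Together with Proposition 1(a), this shows that the plug-in estimator on a power-of-two sample size attains the rate of any estimator, up to $n^{o(1)}$.

Say that $\mathcal U$ is *pairwise learnable at rate $\rho$* if the following holds for every known table $q$ and every $k$. Some learner, given $k$ contexts, returns a mixture of the policies "always action 0" and "always action 1", and its expected regret against the better of the two is at most $\rho(k)$ under every $P^0$.

**Theorem 2 (Converse).** *If $\mathcal U$ is pairwise learnable at rate $\rho$, then it is evaluable at rate $C\rho$. If $\mathcal U$ is also convex, then*
$$J(k)\le L_n\,\rho(k)\qquad\text{for all }k\le n .$$
*In that case, Algorithm 1 has expected regret at most $W(\pi^\star)+L_n\rho(n/d)$ over every class of dimension $d$.*

In the next statement, rewards are known and bounds are uniform over $P^0$ and $q$.

**Corollary 1 (Evaluation is equivalent to learning).** *An arbitrary ambiguity model is evaluable with error tending to zero if and only if every class of finite dimension is learnable with regret tending to zero. For a convex model and $\alpha\in(0,1/2]$, the following are equivalent:*

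1. *$J(n)\le n^{-\alpha+o(1)}$.*
2. *The model is evaluable with error $n^{-\alpha+o(1)}$.*
3. *The model is pairwise learnable with regret $n^{-\alpha+o(1)}$.*
4. *Algorithm 1 learns every class of finite dimension with regret $n^{-\alpha+o(1)}$.*

Finally, neither the ratio $n/d$ in Theorem 1(a) nor the square root of $n$ in Theorem 1(b) can be improved in general.

**Theorem 3 (Sharpness).** *Fix a rate $\psi$ and integers $n\ge16$ and $1\le d\le n$. Each case below uses a finite context space, two actions, a known table $q$, and a model with $P\in\mathcal U(P)$ for all $P$.*

*(a) There are a convex model with $J\le\psi$ and a class of dimension $d$ for which every learner has expected regret at least $\frac18\min\{1,\psi(n/d)\}$ under some $P^0$.*

*(b) There are a model evaluable at rate $C\psi$ and a class of VC dimension one for which every learner has expected regret at least $\frac14\min\{1,\psi(\sqrt n)\}$ under some $P^0$.*

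**Remark 3 (Evaluation must be distribution-free).** Take $\psi\equiv1$ in part (b), and restrict $P^0$ to the hard family used in the proof. Each payoff can then be evaluated from $k$ contexts with error at most $2e^{-k/4}+k^{-1/2}$, whatever $n$ is. The regret from $n$ contexts remains at least $1/4$. Evaluability over a restricted family of nominal laws therefore implies no learning rate.

## 5 Conclusion

Learning under an ambiguity set with an unknown center reduces to evaluating one policy. For convex models, the Jensen gap determines the minimax exponent of both problems, and bagging the empirical DRO solution attains it. For general models, the exponent can halve but cannot fall further.

Three questions remain. We do not know whether $L_n$ can always be replaced by a power of $\log n$. Our comparator lies in $\Pi$, and we have not shown the same rate against the best mixture of a nonconvex class. Finally, we take the reward confidence table as given and do not address computation.

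## Appendix A. Confidence Bounds for One Policy

We use the following inequality of Hoeffding (1963). Let $U$ be a U-statistic of order $r$ in $k$ i.i.d. variables, with a kernel taking values in an interval of length $R$. Then each of $\mathbb P(U-\mathbb EU\ge t)$ and $\mathbb P(\mathbb EU-U\ge t)$ is at most
$$\exp(-2\lfloor k/r\rfloor t^2/R^2).\tag{2}$$
By averaging and clipping, we may take all estimators to be nonrandomized and $[0,1]$-valued.

### A.1 Comparing Weighted Samples

**Lemma 1.** *Let $F$ be convex, let $Z_i\sim P$ be i.i.d., and let $w$ be a finite probability vector.*

*(i) If $w$ has at most $k$ nonzero entries, then $\mathbb EF(\sum_iw_i\delta_{Z_i})\ge\mathbb EF(\widehat P_k)$.*

*(ii) If all $w_i\le1/r$ for an integer $r$, then $\mathbb EF(\sum_iw_i\delta_{Z_i})\le\mathbb EF(\widehat P_r)$. In particular, $\mathbb EF(\widehat P_k)$ is nonincreasing in $k$.*

*(iii) For $r$ draws from a finite population, the mean of $F$ at the empirical measure is no larger without replacement than with replacement.*

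*Proof.* For (i), pad $w$ to length $k$. Its cyclic shifts average to the uniform vector, so convexity and exchangeability give the claim.

For (ii), the extreme points of $\{w:0\le w_i\le1/r,\ \sum_iw_i=1\}$ are the uniform vectors on $r$-subsets. Apply convexity.

For (iii), the empirical measure with replacement can be generated from $r$ draws without replacement, by giving them exchangeable weights independent of the draws. Each weight has mean $1/r$. Apply Jensen's inequality to the weights. ∎

### A.2 Plug-in Concentration (Proposition 1)

*Part (a).* Let $k=2^L$. Let $U_\ell$ be the average of $F(\widehat P_B)$ over the subsets $B$ of the sample of size $2^\ell$. Then
$$F(\widehat P_k)=U_0-\sum_{\ell=1}^L(U_{\ell-1}-U_\ell).$$
The $\ell$th difference is a U-statistic of order $2^\ell$. Its kernel at $B$ is the average of $F(\widehat P_{B'})-F(\widehat P_B)$ over the halves $B'$ of $B$. This kernel is nonnegative by convexity. It is at most $J_F(2^{\ell-1})$ by Lemma 1(iii), applied to the population $B$.

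By (2), except with probability $2n^{-4}$, the $\ell$th difference deviates from its mean by at most
$$\psi(2^{\ell-1})\sqrt{2^{\ell+1}\log n/k}\le2\sqrt{\log n}\,\psi(k).$$
The same bound holds for $U_0$. Sum over the $L+1$ terms and add the bias, which lies in $[0,\psi(k)]$. The failure probability is at most $2(L+1)n^{-4}\le n^{-2}$.

*Part (b).* Let $r=\lfloor\sqrt k/(12\log n)\rfloor$. If $r=0$, then $\varphi(k)\ge1$ and there is nothing to prove. Otherwise, let $\widehat F$ be the estimator that uses $r$ draws.

Let $U$ be the fraction of $r$-tuples of distinct sample indices on which $|\widehat F-F(P)|\le10\psi(r)$. Markov's inequality gives $\mathbb EU\ge0.9$. By (2), $U\ge1/2$ except with probability $e^{-0.32\lfloor k/r\rfloor}\le n^{-2}$.

Fix a sample with $U\ge1/2$, and draw $r$ indices with replacement. They are distinct with probability at least $1-r^2/(2k)\ge3/4$. Hence $|\widehat F-F(P)|\le10\psi(r)$ with probability at least $3/8$. The selected points are also i.i.d. from $\widehat P_k$, so $|\widehat F-F(\widehat P_k)|\le10\psi(r)$ with probability at least $0.9$. The two events intersect, and therefore $|F(\widehat P_k)-F(P)|\le20\psi(r)\le\varphi(k)$. ∎

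## Appendix B. Policy-Learning Guarantees

We first prove Proposition 2. Write $S=(X_1,\dots,X_n)$, $f_T=r_{\pi_T}$, $\bar f=\mathbb E_Tf_T$ and $\bar v=\mathbb E_Tv_T$. The claim is trivial if $n<d\log n$. Otherwise, let $L$ be the largest integer with $2^L\le n/(d\log n)$, so that $2^L\le m$. For $0\le\ell\le L$, set
$$\varphi_\ell=\varphi(2^\ell),\qquad t_\ell=\sum_{j=\ell}^L\varphi_j,\qquad u_\ell=t_\ell+4/n .$$

### B.1 Step 1: A Resampling Chain

Let $R_{L+1}$ be the empirical measure of $m$ fresh draws from $P^0$. For $\ell=L,\dots,0$, let $R_\ell$ be the empirical measure of $2^\ell$ independent draws from $R_{\ell+1}$. The chain is independent of $S$.

Inequality (1) holds for every center, so it applies conditionally at each step. If $f$ is any payoff determined by $R_{L+1}$, then
$$\mathbb P\big(\Phi_{R_\ell}(f)<\Phi_{R_{L+1}}(f)-t_\ell\big)\le(L+1)n^{-2}\le1/n.\tag{3}$$

### B.2 Step 2: An Adversary at Level $\ell$ Hurts Few Subsample Policies

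**Lemma 2.** *Let $Q\in\mathcal U(R_\ell)$ be any function of $R_\ell$ and the empirical measure of $S$. Let $\beta$ be the fraction of subsets $T$ with $v_T-Qf_T>u_\ell$. Then $\mathbb E\beta\le27\cdot2^{\ell-L}$.*

*Proof.* Run the resampling on the indices of the $m$ fresh points. Then $R_\ell$ places weights $p_1,\dots,p_k$ on $k\le2^\ell$ distinct indices, and the weights and indices are independent of the points. Condition on $(k,p)$.

Take $n+k$ i.i.d. points from $P^0$, and let $N=\lfloor m/k\rfloor\ge n/2^{\ell+2}$. Choose disjoint index sets: one set $T_0$ of size $m-Nk$, and ordered blocks $B_{j,s}$ of size $k$ for $j\le N$ and $s\in\{0,1\}$. They fit because $m+Nk\le n$.

Let $R_{j,s}$ put the weights $p$ on the points of $B_{j,s}$. Let $Q_{j,s}\in\mathcal U(R_{j,s})$ be the value of $Q$ computed from $R_{j,s}$ and the $n$ points outside $B_{j,s}$. Draw an independent uniform $\sigma\in\{0,1\}^N$, and define
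$$T(\sigma)=T_0\cup\bigcup_jB_{j,\sigma_j},\qquad y_{j,s}=v_{T(\sigma)}-Q_{j,s}f_{T(\sigma)} .$$

The block $B_{j,1-\sigma_j}$ is disjoint from $T(\sigma)$. By exchangeability,
$$\mathbb P(y_{j,1-\sigma_j}>u_\ell\mid k,p)=\mathbb E[\beta\mid k,p].\tag{4}$$
The block $B_{j,\sigma_j}$ lies inside $T(\sigma)$. Given $(k,p)$, the pair $(\widehat P_{T(\sigma)},R_{j,\sigma_j})$ has the law of $(R_{L+1},R_\ell)$. Also $Q_{j,\sigma_j}f\ge\Phi_{R_{j,\sigma_j}}(f)$ for every $f$. Thus (3) gives
$$\mathbb P(y_{j,\sigma_j}>t_\ell\mid k,p)\le\delta(k,p),\qquad\text{where }\ \mathbb E\,\delta(k,p)\le1/n.\tag{5}$$

Now fix the points. The $2N\le n$ measures $Q_{j,s}$ do not depend on $\sigma$. Cover $\Pi$ at radius $n^{-2}$ under their average, and cover $[0,1]$ at radius $1/n$. This yields a net of at most $n^{3d}$ vectors that approximates every vector $(v-Q_{j,s}r_\pi)_{j,s}$, with $v\in[0,1]$ and $\pi\in\Pi$, to within $2/n$ in each coordinate.

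For a net vector $z$, let $I_{j,s}=\mathbf 1\{z_{j,s}>t_\ell+2/n\}$ and
$$D(z)=\sum_{j\le N}\big(I_{j,1-\sigma_j}-3I_{j,\sigma_j}\big).$$
The summands are independent in $\sigma$. Since $(e^{1/2}+e^{-3/2})/2<1$, we have $\mathbb E_\sigma e^{D(z)/2}\le1$. Hence $\mathbb E_\sigma\max_zD(z)\le6d\log n$.

Taking $z$ closest to $y$ gives
$$\sum_j\mathbf 1\{y_{j,1-\sigma_j}>u_\ell\}\le3\sum_j\mathbf 1\{y_{j,\sigma_j}>t_\ell\}+\max_zD(z).$$
Take expectations, divide by $N$, and use (4) and (5). Averaging over $(k,p)$ gives
$$\mathbb E\beta\le\frac3n+\frac{24\cdot2^\ell d\log n}n\le27\cdot2^{\ell-L}.\qquad∎$$

### B.3 Step 3: Summing over Levels

Define
$$G_\ell=\sup_{Q\in\mathcal U(R_\ell)}\mathbb E_T\,(v_T-u_\ell-Qf_T)_+ .$$
Let $Q$ attain this supremum to within $\xi>0$, chosen as a function of $R_\ell$ and the empirical measure of $S$. Let $\mathcal B$ be the collection of subsets $T$ with a positive summand. Its fraction $\beta$ is bounded by Lemma 2.

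For $\ell=0$, we have $G_0\le\beta+\xi$, so $\mathbb EG_0\le27\cdot2^{-L}$.

For $\ell\ge1$, let $g$ and $w$ be the averages of $f_T$ and $v_T$ over $\mathcal B$, or zero if $\mathcal B$ is empty. Then
$$G_\ell-\xi\le\beta\big(w-u_\ell-\Phi_{R_\ell}(g)\big),\qquad G_{\ell-1}\ge\beta\big(w-u_{\ell-1}-\Phi_{R_{\ell-1}}(g)\big).$$
The second inequality keeps only the subsets in $\mathcal B$ and drops the positive part.

Given $(S,R_\ell)$, the function $g$ is one fixed payoff. By (1),
$$\mathbb E[\Phi_{R_{\ell-1}}(g)\mid S,R_\ell]\le\Phi_{R_\ell}(g)+2\varphi_{\ell-1}.$$
Since $u_{\ell-1}-u_\ell=\varphi_{\ell-1}$, subtracting and letting $\xi\downarrow0$ yields
$$\mathbb EG_\ell\le\mathbb EG_{\ell-1}+81\cdot2^{\ell-L}\varphi_{\ell-1}.$$
The large errors of small blocks are thus paid only on a small fraction of the policies. Because $\varphi$ is a rate, $\varphi_{\ell-1}\le2^{(L-\ell+1)/2}\varphi_L$ and $2^{-L}\le\varphi_L$. Summing gives $\mathbb EG_L\le C\varphi_L$.

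By the definition of $G_L$, we have $\bar v-\Phi_{R_L}(\bar f)\le u_L+G_L$. The payoff $\bar f$ is independent of the chain, so two applications of (1) give $\mathbb E|\Phi_{R_L}(\bar f)-\Phi_{P^0}(\bar f)|\le4\varphi_L$. Therefore $\mathbb E(\bar v-\Phi_{P^0}(\bar f))_+\le C\varphi_L$. This proves Proposition 2. ∎

### B.4 Regret (Theorem 1)

Apply Proposition 2 with $r=\underline q$. Since $\underline q\le q$,
$$V(\widehat\pi)\ge\Phi_{P^0}(\bar f),\qquad V(\pi^\star)\le\Phi_{P^0}(\underline q_{\pi^\star})+W(\pi^\star).$$
The choice of $\pi_T$ gives $v_T\ge\Phi_{\widehat P_T}(\underline q_{\pi^\star})-1/n$. By (1),
$$\mathbb E\big(\Phi_{P^0}(\underline q_{\pi^\star})-\bar v\big)_+\le2\varphi(m)+1/n .$$
The expected positive part of the regret is therefore at most $W(\pi^\star)+C\varphi(n/(d\log n))$. Substitute the two confidence radii of Proposition 1. ∎

## Appendix C. Proofs of the Lower Bounds

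### C.1 Plug-in Bias of Convex Functionals (Proposition 3)

Fix $P$, and let $b(k)=\mathbb EF(\widehat P_k)-F(P)\in[0,1]$. We build two random distributions that an estimator cannot tell apart. The first is at least as biased as $\widehat P_k$. The second equals $P$ on most of its mass.

Let $K=\lceil8\log n\rceil$, $M\ge8K^2$ and $4M\le k\le n$. Set $\lambda=k/(2M)\ge2$ and $s=2K^2/M\le1/4$.

**Step 1: matching moments.** Map the $K+1$ extremal points of the Chebyshev polynomial $T_K$ affinely to nodes $x_0,\dots,x_K$ in $[1/M,1]$. Let $w_i$ be the value at $0$ of the $i$th Lagrange polynomial for these nodes. Then $\delta_0-\sum_iw_i\delta_{x_i}$ annihilates all polynomials of degree at most $K$.

Both the $w_i$ and the values of $T_K$ at its extremal points alternate in sign. Hence
$$\sum_i|w_i|=T_K\Big(\frac{M+1}{M-1}\Big)\le\cosh\frac{2K}{\sqrt{M-1}}\le1+2s .$$
Normalize the negative and positive parts of the signed measure to probability measures $\nu_0$ and $\nu_1$. They share their first $K$ moments. The measure $\nu_0$ is supported in $[1/M,1]$, while $\nu_1(\{0\})=2/(1+\sum_i|w_i|)\ge1-s$.

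**Step 2: indistinguishable random distributions.** For $\nu\in\{\nu_0,\nu_1\}$, let $(u_i)$ be a Poisson process on $(0,1]$ with intensity $\lambda\nu(du)/u$. Let $Z_i\sim P$ be i.i.d., and define
$$\mu=\lambda\nu(\{0\})P+\sum_iu_i\delta_{Z_i}.$$
Its total mass has mean $\lambda$ and variance at most $\lambda$. Let $\bar\mu$ be its normalization, with $\bar\mu=P$ if $\mu=0$.

Observe a Poisson process with intensity $\mu$. Given $\mu$ and the number of points, the points are i.i.d. from $\bar\mu$. The number has mean $\lambda$ and variance at most $2\lambda$, so it is below $\lambda/2$ with probability at most $8/\lambda$. Apply the estimator to $\lfloor\lambda/2\rfloor$ of the points, chosen at random, and output zero if there are too few. This estimates $F(\bar\mu)$ with mean absolute error at most $C\rho(\lambda)$.

By Poisson thinning, the observation can also be generated as follows. For each $j\ge1$, independently draw a Poisson number of i.i.d. locations from $P$, and repeat each location $j$ times. The Poisson mean is
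$$\lambda_j(\nu)=\frac\lambda j\int e^{-u}\frac{u^{j-1}}{(j-1)!}\,\nu(du).$$
The atom of $\nu$ at zero contributes to $j=1$, and accounts for the multiple of $P$ in $\mu$.

Expand $e^{-u}$ and cancel the matched moments. The total variation distance between the two observation laws is at most
$$\sum_j|\lambda_j(\nu_0)-\lambda_j(\nu_1)|\le\lambda\sum_{i+j>K}\frac1{i!\,j!}=\lambda\sum_{t>K}\frac{2^t}{t!}\le ne^{2e-K}\le\frac1n .$$
Consequently,
$$\mathbb E_{\nu_0}F(\bar\mu)\le\mathbb E_{\nu_1}F(\bar\mu)+C\rho(\lambda).\tag{6}$$

**Step 3: using convexity.** Under $\nu_0$, the number of weights $u_i$ is Poisson with mean between $\lambda$ and $\lambda M=k/2$. It lies in $[1,k]$ except with probability $e^{-\lambda}+2/k$. Lemma 1(i) gives
$$\mathbb E_{\nu_0}F(\bar\mu)\ge F(P)+b(k)-C/\lambda .$$

Under $\nu_1$, let $U=\sum_iu_i$, so $\mathbb EU\le\lambda s$. Let $r(U)=\max\{1,\lfloor U\rfloor\}$. The measure $\bar\mu$ is a mixture of $P$ and $\sum_i(u_i/U)\delta_{Z_i}$, with weight at most $2U/\lambda$ on the latter. Each $u_i/U$ is at most $1/r(U)$. Convexity and Lemma 1(ii) give
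$$\mathbb E_{\nu_1}F(\bar\mu)\le F(P)+\frac2\lambda\,\mathbb E[U\,b(r(U))].$$
Combining these with (6),
$$b(k)\le C\rho(\lambda)+\frac2\lambda\,\mathbb E[U\,b(r(U))].\tag{7}$$

**Step 4: solving the recursion.** For $x\ge1$, let $A(x)=\max_{1\le j\le x}b(j)/\rho(j)$. Put $\bar U=\lambda s$, and note that $r(\bar U)\le k/M$.

We use three facts: $r(U)\ge U/2$, the function $t\rho(t)$ is nondecreasing, and $b$ is nonincreasing. Considering $U\le\bar U$ and $U>\bar U$ separately gives
$$U\,b(r(U))\le\sqrt2\,A(k/M)\,\rho(\bar U)\max\{U,\bar U\}.$$
The last term of (7) is therefore at most $6s\,A(k/M)\,\rho(\lambda s)$.

Suppose $t^\alpha\rho(t)$ is nondecreasing, which always holds for $\alpha=1/2$. Since $\lambda s\ge k/M^2$, we have $\rho(\lambda s)\le M^{2\alpha}\rho(k)$. Also $\rho(\lambda)\le\sqrt{2M}\rho(k)$. Thus
$$A(x)\le C\sqrt M+12K^2M^{2\alpha-1}A(x/M)\qquad(4M\le x\le n).$$
For $x<4M$, we have $A(x)\le2\sqrt M$ because $b\le1$.

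If $\alpha<1/2$, choose $M=(24K^2)^{1/(1-2\alpha)}$. The coefficient is then $1/2$, so $A(n)\le C\sqrt M\le(\log n)^{C_\alpha}$.

If $\alpha=1/2$, iteration gives $A(n)\le C\sqrt M\,(12K^2)^{1+\log n/\log M}$. Choosing $M=\max\{8K^2,e^{\sqrt{\log n\log\log n}}\}$ gives $A(n)\le L_n$. Neither bound depends on $P$. ∎

### C.2 Learning Implies Evaluation (Theorem 2 and Corollary 1)

Fix $f$ and $k$ with $\rho=\rho(k)\le1$, and write $\Phi=\Phi_P(f)$. For $v\in[0,1]$, consider the table $q(x,1)=f(x)$, $q(x,0)=v$. The mixture with weight $p$ on action 1 has value $p\Phi+(1-p)v$.

Run the learner and declare "$\Phi>v$" if it returns $p>1/2$. A wrong declaration implies regret at least $|\Phi-v|/2$, so it has probability at most $2\rho/|\Phi-v|$. Let $I_v\in\{0,1\}$ be the majority of three independent runs. It is wrong with probability at most $12\rho^2/(\Phi-v)^2$.

Let $N=\lceil1/\rho\rceil$, and use the same $3k$ contexts for all $v$. The estimator $N^{-1}\sum_{j=1}^NI_{j/N}$ has mean absolute error at most
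$$\frac1N+\frac1N\sum_{j=1}^N\min\Big\{1,\frac{12\rho^2}{(\Phi-j/N)^2}\Big\}\le C\rho .$$
Hence $\mathcal U$ is evaluable at rate $C\rho$. The other claims of Theorem 2 follow from Proposition 3 and Theorem 1(a), after enlarging the constant in $L_n$.

For Corollary 1, note that any sequence $e_j\to0$ is dominated by the rate
$$\psi(t)=\max\Big\{t^{-1/2},\ \sup_je_j\min\{1,\sqrt{j/t}\}\Big\},$$
which tends to zero. Theorems 1(b) and 2 then give the first equivalence.

For the second, use the rates $At^{-\alpha'}$ for all $\alpha'<\alpha$. Theorem 1(a) gives $1\Rightarrow4$, and $4\Rightarrow3$ is immediate. Theorem 2 gives $3\Rightarrow2$, and Proposition 3 gives $2\Rightarrow1$. ∎

### C.3 Dependence on the Dimension (Theorem 3(a))

Let $\kappa=n/d$ and $h=\min\{1,\psi(\kappa)\}$. Consider the convex model
$$\mathcal U(P)=\{(1-h)P+hQ:\ Q\in\Delta(\mathcal X),\ Q\le\kappa P\}.$$
Suppose $Q=wP$ is feasible. The measure $w\widehat P_k$ has mean $Q$, and its total mass differs from one by at most $\sqrt{\kappa/k}$ on average. Adding or removing the difference gives a probability measure below $\kappa\widehat P_k$. Hence $J(k)\le h\min\{1,\sqrt{\kappa/k}\}\le\psi(k)$.

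Take contexts $(j,b)$ for $j\le d$ and $b\in\{0,1\}$, and one further context $o$. Let $q((j,b),a)=\mathbf 1\{a=b\}$ and $q(o,a)=1$. The class consists of the $2^d$ deterministic policies whose action at $(j,b)$ depends only on $j$, and which choose action 0 at $o$.

For $\theta\in\{0,1\}^d$, let $P_\theta$ put mass $1/(2n)$ on each $(j,\theta_j)$ and the rest on $o$. The best policy has value one. A feasible $Q$ puts mass $1/(2d)$ on each $(j,\theta_j)$ and mass $1/2$ on $o$.

Draw $\theta$ uniformly. Each $j$ is unobserved with probability at least $1/2$, and the learner's action there is then wrong with probability $1/2$. The expected regret is at least $h/8$. ∎

### C.4 The Square Root without Convexity (Theorem 3(b))

We hide a threshold so that any $n$ contexts miss one of its bits, although a single context usually decides any fixed comparison with it. A collision test with about $\sqrt n$ contexts then extends evaluation to every nominal law.

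**Step 1: hard instances.** Let $\mathcal I$ be the collection of $n$-subsets of $[200n]$, in a fixed order. Order $\Theta=\{0,1\}^{\mathcal I}$ lexicographically. There are three kinds of contexts:

- *Messages* $(i,y)$, with a tag $i\in[200n]$ and one bit $y_I$ for each $I\in\mathcal I$ that does not contain $i$.
- *Test points* $(s,+)$ and $(s,-)$, for $s\in\Theta$.
- One further context $o$.

At $(s,+)$ only action 1 is rewarded, and at $(s,-)$ only action 0 is rewarded, each with reward one. Both actions have reward one elsewhere. For $t\in\Theta$, the policy $\pi^t$ chooses action 1 exactly at the test points with $s\le t$. These policies form a class of VC dimension one. Let
$$A_\theta=\{(s,+):s\le\theta\}\cup\{(s,-):s>\theta\}.$$

Two contexts *collide* if they are messages with the same tag. They *conflict* if one of them is not a message, or if they disagree on a bit that both display. For two independent draws from $P$, define
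$$\kappa(P)=100n\,\mathbb P(\text{collide})+100\,\mathbb P(\text{conflict}),\qquad\tau(P)=(1-\kappa(P))_+ .$$
Let $\theta(P)_I$ be the bit more likely to be displayed at $I$, with ties broken as zero. With $h=\min\{1,\psi(\sqrt n)\}$, set
$$\mathcal U(P)=\{P\}\cup\big\{(1-h\tau(P))\delta_o+h\tau(P)\delta_z:\ z\in A_{\theta(P)}\big\}.$$

**Step 2: learning is hard.** Let $P_\theta$ draw a uniform tag $i$ and display the bits $\theta_I$ with $i\notin I$. Then $\tau(P_\theta)=1/2$ and $\theta(P_\theta)=\theta$. The policy $\pi^\theta$ has value one, and a mixture $\pi$ has regret $\frac h2(1-\min_{A_\theta}q_\pi)$.

If $\theta<\theta'$, then $(\theta',-)\in A_\theta$ and $(\theta',+)\in A_{\theta'}$. The rewards of any mixture at these two points sum to one. Its regrets under $P_\theta$ and $P_{\theta'}$ therefore sum to at least $h/2$.

Draw $\theta$ uniformly. The tags of $n$ observed messages lie in some $I\in\mathcal I$, so none of them displays $\theta_I$. The posterior is invariant under flipping this bit. Pairing each $\theta$ with its flip shows that the expected regret is at least $h/4$.

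**Step 3: comparisons are easy when $\kappa(P)<1$.** Let $p_i$ be the probability of a message with tag $i$, and let $c=\sum_ip_i^2$. For each $I$, Cauchy–Schwarz gives $\sum_{i\in I}p_i\le\sqrt{nc}\le1/10$. A draw fails to be a message with probability at most $1/100$. Hence a draw displays the bit $\theta(P)_I$ at $I$ with probability at least $0.4$.

Call a context *bad* if it is not a message or if it disagrees with $\theta(P)$ somewhere. A bad context conflicts with an independent draw with probability at least $0.4$. Since conflicts have probability at most $1/100$, we get $P(\text{bad})\le1/40$.

To decide whether $\theta(P)\le s$, compare a drawn message lexicographically with $s$ on the displayed coordinates. The answer is correct unless the draw is bad or hides the first coordinate at which $\theta(P)$ and $s$ differ. The error probability is at most $1/8$. A majority vote over $k$ draws errs with probability at most $e^{-k/4}$.

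Fix $f$, and let $g(\theta)=\min_{A_\theta}f$. This is the minimum of a nonincreasing and a nondecreasing function of $\theta$. Each set $\{\theta:g(\theta)>u\}$ is therefore an interval, and membership needs two comparisons. Integrating over $u\in[0,1]$ gives an estimator $\widehat g\in[0,1]$ with
$$\mathbb E|\widehat g-g(\theta(P))|\le2e^{-k/4}\qquad\text{whenever }\tau(P)>0.\tag{8}$$

**Step 4: evaluation under every $P$.** We must estimate
$$\Phi_P(f)=\min\big\{Pf,\ f(o)+h\tau(P)\,[g(\theta(P))-f(o)]\big\}.\tag{9}$$
For $k\le\sqrt n$, the estimator $\min\{\widehat P_kf,f(o)\}$ has error at most $k^{-1/2}+h\le2\psi(k)$.

For $k>\sqrt n$, estimate $\kappa=\kappa(P)$ by its U-statistic $\widehat\kappa$ of order two. The empirical collision frequency has variance at most
$$\frac{4\sum_ip_i^3}k+\frac{4c}{k^2}\le\frac{4c^{3/2}}k+\frac{4c}{k^2}.$$
The empirical conflict frequency has variance at most $8/k$. Put $\varepsilon=(\sqrt n/k)^{1/2}$. Since $nc\le\kappa$, the standard deviation of $\widehat\kappa$ is at most $C(1+\kappa)\varepsilon$.

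Let $\widehat\tau=(1-\widehat\kappa)_+$. If $\kappa\le2$, then $\mathbb E|\widehat\tau-\tau|\le C\varepsilon$. If $\kappa>2$, then $\tau=0$ and $\mathbb E\widehat\tau\le\mathbb P(|\widehat\kappa-\kappa|>\kappa/2)\le C\varepsilon$.

Substitute $\widehat P_kf$, $\widehat\tau$ and $\widehat g$ into (9). By (8), the mean absolute error is at most
$$k^{-1/2}+h\,\mathbb E|\widehat\tau-\tau|+h\tau\,\mathbb E|\widehat g-g(\theta(P))|\le k^{-1/2}+C\psi(\sqrt n)\,(\sqrt n/k)^{1/2}\le C\psi(k).$$
The model is thus evaluable at rate $C\psi$, which completes the proof.

On the family $\{P_\theta\}$, the value $\tau=1/2$ is known, so (8) and (9) also give the bound in Remark 3. ∎
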